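# THE EXACT LIMITS OF AVERAGING LOW-RANK NEWTON DIRECTIONS IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated method FHaN, each client preconditions its gradient with a Nyström approximation of its Hessian, and the server averages the results. We determine how far a convergence theorem for this full-batch update can be pushed in terms of the regularization $\lambda$, the Nyström error $\rho$ and the Hessian heterogeneity $\Gamma$. The answer is an explicit curve with asymptotes $\rho=8\lambda$ and $\Gamma=4\lambda$. Below it, smooth convex clients with a common minimizer converge locally and linearly for small steps, at a rate independent of the largest curvature. Above it, two quadratic clients with a common minimizer can drive the iterates away geometrically. With fixed columns, they can also make the minimizer unidentifiable from the averaged updates.

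We then find what extra damping and server-side acceleration can recover, for quadratic clients with a common minimizer, fixed columns and unrestricted heterogeneity. With a fixed extra damping $\delta>\rho/4$, $\delta\ge\lambda$, the optimal number of rounds over all randomized servers that see only the average scales as $(\delta/\lambda)^{\nu}$. Here $\nu=\pi/(2\pi-2\arcsin\sqrt{\rho/(4\delta)})$. The natural choice $\delta=\rho$ gives the exponent $3/5$.

## 1 INTRODUCTION

A simple way to use curvature in federated learning is to let each client compute an approximate Newton direction and to average these directions. Messages remain the size of the model, and a round needs only one exchange. FHaN (Anonymous, 2027) follows this design, with a Nyström approximation built from a few Hessian columns on each client.

Its analysis compares the averaged direction with the exact Newton direction. It concludes linear convergence when a factor $P(\eta,\lambda)$, which grows with heterogeneity and Nyström error, is below one. This does not locate the region where the method works. In fact, for convex losses and step sizes in $(0,1]$, the factor is never below one (Section 5.3).

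The underlying difficulty is that a Nyström approximation need not commute with the Hessian it approximates. Each client's iteration is then self-adjoint in its own inner product, and the average may be self-adjoint in none. Its eigenvalues can be negative, which prevents convergence, or complex, which limits acceleration. *How much approximation error and heterogeneity can averaging tolerate, and how fast can any server converge from the averages?*

We answer both questions with matching bounds.

- **The convergence boundary.** We give an explicit threshold $\Gamma_\star$. For $\Gamma<\Gamma_\star$ and a common minimizer, small steps converge locally and linearly, however the columns are chosen subject to error $\rho$ (Theorem 1). For FHaN, either $\rho\le8\lambda$ or $\Gamma\le4\lambda$ suffices on its own.
- **Matching counterexamples.** For $\Gamma\ge\Gamma_\star$, there are instances with fixed columns on which no server can recover the minimizer from the averages. For $\Gamma>\Gamma_\star$, FHaN's own sampler can diverge for a number of rounds exponential in the column budget, at every step size that is safe for a single client (Theorem 2).
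- **The optimal rate under damping.** For quadratics with a common minimizer, fixed columns and fixed damping, the optimal round complexity has an exponent that varies continuously between $1/2$ and $1$ (Theorem 3). With $\kappa=\rho/\lambda>16$, the best fixed damping gives $\Theta(\sqrt\kappa\log\kappa\,\log\frac1\varepsilon)$ rounds. The factor $\log\kappa$ is necessary.

## 2 RELATED WORK

**Federated second-order optimizers.** GIANT (S. Wang et al., 2018) applies local inverse Hessians to the global gradient. On quadratics its operator is a product of two positive definite matrices, so its spectrum is positive, but each step takes two exchanges. LocalNewton (Gupta et al., 2021) and FHaN use local gradients. On a single machine, Nyström approximation and preconditioning are well understood (Musco & Musco, 2017; Frangella et al., 2023). We take an error bound as given and study the effect of averaging.

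**Limits of local preconditioning.** Local adaptive steps can be inconsistent when clients have different minimizers (X. Chen et al., 2020; J. Wang et al., 2021). Liu et al. (2026) study the drift between client preconditioners. Charles & Konečný (2021) analyze the trade-off between bias and conditioning, and M. Wang (2026) obtains its sharp form for a fixed filter shared by all clients. Such a filter commutes with the local Hessian. The obstruction studied here comes from non-commutation and persists when all minimizers coincide. That averaging convergent iterations can destroy convergence is known from multisplitting methods (O'Leary & White, 1985).

**Matrix analysis and oracle bounds.** The constant $1/8$ for products of positive contractions is classical (Strang, 1962), and Klaja (2014) describes the numerical range of a product of two projections. Potential theory converts spectral regions into convergence rates (Driscoll et al., 1998; Beckermann, 2005), an approach that Azizian et al. (2020) apply to games. Dereziński et al. (2026) prove randomized matrix–vector lower bounds. Our reduction from randomized servers to polynomials follows the simulation argument of Shamir (2026), which C. Chen et al. (2026) adapt to complex normal matrices. Our contribution is the boundary $\Gamma_\star$, the exact opening angle of the spectra that Nyström averaging can produce, and instances that attain both with actual Hessian columns.

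## 3 PRELIMINARIES

**Federated objective.** Client $j$ has weight $p_j>0$, with $\sum_jp_j=1$, and objective $F_j(w)=f_j(w)+\frac\lambda2\|w\|^2$, with $\lambda>0$. Let $w^*$ minimize $F=\sum_jp_jF_j$, and put
$$\zeta=\sum_jp_j\|\nabla F_j(w^*)\|.$$
The clients have a *common minimizer* when $\zeta=0$. The FHaN analysis assumes $\mathbb E\|\nabla F_j\|^2\le B^2\|\nabla F\|^2$, which forces $\zeta=0$. Conversely, strongly convex quadratics with $\zeta=0$ satisfy that assumption for some finite $B$.

**Nyström approximation.** For $H\succeq0$ and a set $S$ of columns, let $\hat H=H_{:,S}(H_{S,S})^\dagger H_{S,:}$. The residual is a Schur complement:
$$x^\top(H-\hat H)x=\min_{\operatorname{supp}(s)\subseteq S}(x-s)^\top H(x-s).\tag{1}$$
In particular, $0\preceq\hat H\preceq H$. *Gradient-guided sampling* draws $d$ indices, with or without replacement, with probabilities proportional to the squared entries of the local gradient. We take this to be the gradient of $F_j$. Appendix C.3 also covers the gradient of $f_j$.

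## 4 METHODOLOGY

### 4.1 Problem Formulation

Let $\hat H_j$ approximate $H_j=\nabla^2f_j(w)$. We study
$$w^{t+1}=w^t-\eta\,\Delta(w^t),\qquad \Delta(w)=\sum_jp_j(\hat H_j+\gamma I)^{-1}\nabla F_j(w),\tag{2}$$
where $\gamma=\lambda+\delta$ and $\delta\ge0$ is an extra damping. The case $\delta=0$ is the update analyzed in the FHaN paper: full batches, one parameter block and no singular-value smoothing.

A *server* is any procedure, possibly randomized, that starts from $w^0$, adaptively chooses $T$ points, observes $\Delta$ at each, and outputs $\hat w$. It has unlimited memory and computation, but it does not see individual messages. This covers momentum, adaptive step sizes and Anderson acceleration.

For quadratics with a common minimizer,
$$\Delta(w)=J(w-w^*),\qquad J=\sum_jp_j(\hat H_j+\gamma I)^{-1}(H_j+\lambda I).\tag{3}$$

### 4.2 Cancellation Between Clients

Take $\lambda=\gamma=1$, $w^*=0$, equal weights, and
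$$H_1=\begin{pmatrix}30&4\\4&2\end{pmatrix},\qquad H_2=\begin{pmatrix}2&4\\4&30\end{pmatrix}.$$
Client 1 reads its second column and client 2 its first. At $w=(1,1)$ their gradients are $(35,7)$ and $(7,35)$, and their directions are $(7,-7)$ and $(-7,7)$. The average vanishes although $w\ne w^*$. If $30$ is replaced by $31$, then $\Delta(w)=-w/22$ on this line, and every positive step increases the error.

A small Nyström error rules this out. For $0\preceq X,Y\preceq I$, expanding $(X+Y-\frac12I)^2\succeq0$ gives $XY+YX\succeq-\frac14I$. When $\delta=0$,
$$J=I+\sum_jp_j(\hat H_j+\lambda I)^{-1}(H_j-\hat H_j).$$
If $\|H_j-\hat H_j\|\le\rho$, it follows that $x^\top Jx\ge(1-\frac{\rho}{8\lambda})\|x\|^2$. To reach the whole boundary, we replace the Euclidean norm by the norm of $\nabla^2F(w^*)+cI$ and optimize the shift $c$.

## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Convexity and smoothness).** Each $f_j$ is convex and has an $M$-Lipschitz Hessian.

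**Assumption 2 (Nyström error).** For some $\rho>0$, in every round, $\hat H_j\succeq0$ and $0\preceq H_j-\hat H_j\preceq\rho I$.

**Assumption 3 (Heterogeneity).** For every $j$, $\|\nabla^2F_j(w^*)-\nabla^2F(w^*)\|\le\Gamma$.

### 5.1 The Convergence Boundary

Let $\rho_\star=4\gamma+4\sqrt{\gamma\lambda}$. Set $\Gamma_\star=\infty$ if $\rho\le\rho_\star$. Otherwise define $\Gamma_\star>0$ by
$$\Gamma_\star^2=\max_{k>1}\ \frac14\left(\frac{4k^2-1}{k^2-1}\right)^3\left[\gamma\lambda-\Big(\gamma k-\frac{\rho}{4k}\Big)^2\right].\tag{4}$$
Taking $k^2=\rho/(4\gamma)$ shows that $\Gamma_\star>4\sqrt{\gamma\lambda}$. As $\rho\to\infty$, the bracket is positive only for large $k$, so $\Gamma_\star\to4\sqrt{\gamma\lambda}$. For FHaN, $\rho_\star=8\lambda$ and the limit is $4\lambda$.

**Theorem 1 (Convergence below the boundary).** *Suppose Assumptions 1–3 hold and $\Gamma<\Gamma_\star$. There are $c,\sigma,r,C>0$, depending only on $(\lambda,\gamma,\rho,\Gamma)$, with the following property. Write $\|x\|_*^2=x^\top(\nabla^2F(w^*)+cI)x$. If $0<\eta\le2\sigma$ and $M\|w^t-w^*\|\le r$, then*
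$$\|w^{t+1}-w^*\|_*\le(1-\eta\sigma)\|w^t-w^*\|_*+\eta C\big(\zeta+M\|w^t-w^*\|^2\big).\tag{5}$$

The proof is in Appendix B. When $\zeta=0$, (5) gives local linear convergence, which is global for quadratics. The columns may change adversarially between rounds. No constant depends on the dimension, the number of clients or the largest eigenvalue.

**Theorem 2 (Failure on and above the boundary).** *Let $\rho>\rho_\star$.*

*(a) If $\Gamma\ge\Gamma_\star$, there are two quadratic clients in $\mathbb R^4$, with a common minimizer and one fixed column each, that satisfy Assumptions 1–3 and make $J$ singular. For every server and every $T$, some placement of the common minimizer gives $\|\hat w-w^*\|\ge\|w^0-w^*\|>0$ with probability at least $1/2$.*

*(b) If $\Gamma>\Gamma_\star$, there is $c>0$, depending only on $(\lambda,\gamma,\rho,\Gamma)$, such that the following holds for all integers $d\ge1$ and $N\ge d/c$. There are two quadratic clients in $\mathbb R^{4N}$ with common minimizer $0$, satisfying Assumptions 1 and 3, and a unit vector $u$. Run (2) from $w^0=\alpha u$, for any $\alpha>0$, with $d$ fresh gradient-guided columns per client and round, and with steps $0<\eta_t\le2\gamma/(\rho+\lambda)$. With probability at least $1-2Te^{-cd}$, Assumption 2 holds in all $T$ rounds and*
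$$\|w^T\|\ge\alpha\prod_{t<T}(1+c\eta_t).$$

The proof is in Appendix C. A constant step above the range in (b) is unsafe under Assumption 2 even for one client, as $H=\rho I$ and $\hat H=0$ show.

### 5.2 The Optimal Rate Under Damping

An extra damping of $\rho/4$ makes $\Gamma_\star$ infinite. We now ask how fast a server can then be. For $\delta>\rho/4$, define
$$\phi=\arcsin\sqrt{\frac{\rho}{4\delta}},\qquad \nu=\frac{\pi}{2(\pi-\phi)}\in\Big(\frac12,1\Big).$$

**Theorem 3 (Optimal rate).** *Consider convex quadratic clients with a common minimizer, whose approximations are fixed across rounds and satisfy Assumption 2. Heterogeneity, largest curvature and dimension are unrestricted. Fix $\delta>\rho/4$ with $\delta\ge\lambda$.*

*(a) For every $T$, a deterministic server achieves, on every instance,*
$$\|\hat w-w^*\|\le3\exp\!\Big(-\frac{T}{12}\Big(\frac\lambda\delta\Big)^{\nu}\Big)\|w^0-w^*\|.$$

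*(b) For every $T$ and every randomized server, there is an instance with four clients, each using a column Nyström approximation, on which, with probability at least $0.9$,*
$$\|\hat w-w^*\|\ge\frac12\exp\!\Big(-\frac{C_0T}{\cos\phi}\Big(\frac\lambda\delta\Big)^{\nu}\Big)\|w^0-w^*\|>0.$$
*Here $C_0$ is an absolute constant.*

The proof is in Appendix D. It shows that the numerical range of $J$ lies in a sector with apex $\lambda/\gamma$ and half-angle $\phi$, and that eigenvalues can fill a region with the same corner. The exponent $\nu$ is the growth rate of the Green function at that corner.

**Corollary 4 (Best damping).** *For the instances of Theorem 3, let $\kappa=\rho/\lambda>16$ and $\varepsilon\le1/4$. Consider the optimal worst-case number of rounds that reduces the error by a factor $\varepsilon$ with probability $2/3$. For $\delta=\rho$ it is $\Theta(\kappa^{3/5}\log\frac1\varepsilon)$. Its infimum over fixed $\delta\ge0$ is $\Theta(\sqrt\kappa\log\kappa\,\log\frac1\varepsilon)$, and $\delta=\rho\log^2\kappa$ attains this order.*

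### 5.3 Theoretical Comparisons

Table 1: Optimal round complexity in the setting of Corollary 4.

| Extra damping $\delta$ | Half-angle $\phi$ | Rounds divided by $\log\frac1\varepsilon$ |
|---|---|---|
| $0$ (FHaN) | – | no finite number suffices |
| $\rho/2$ | $\pi/4$ | $\Theta(\kappa^{2/3})$ |
| $\rho$ | $\pi/6$ | $\Theta(\kappa^{3/5})$ |
| $\rho\log^2\kappa$ | $\Theta(1/\log\kappa)$ | $\Theta(\sqrt\kappa\log\kappa)$ |

The choice $\delta=\rho$ is the smallest that guarantees $\hat H_j+\gamma I\succeq\nabla^2F_j$. For a single client it gives condition number at most $1+\kappa$, so Chebyshev iteration needs $O(\sqrt\kappa\log\frac1\varepsilon)$ steps in the energy norm. Averaging raises the exponent from $1/2$ to $3/5$.

The contraction factor in Theorem 5.5 of the FHaN paper satisfies
$$P(\eta,\lambda)\ge(1-\eta)L/\upsilon+\eta\,\epsilon_BL/\lambda,$$
where $L$ and $\upsilon$ are the smoothness and strong convexity constants of $F$, and $\epsilon_B\ge1$. For convex losses, $L\ge\max\{\upsilon,\lambda\}$. Hence $P\ge1$ for all $\eta\in(0,1]$. Theorem 1 supplies a condition that can be met, and Theorem 2 shows that no weaker condition on $(\lambda,\gamma,\rho,\Gamma)$ gives its conclusion.

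## 6 NUMERICAL VALUES AND BOUNDARY CASES

**The curve for FHaN.** At $\rho/\lambda=9$, $16$ and $100$, formula (4) gives $\Gamma_\star/\lambda\approx14.5$, $5.7$ and $4.2$. The safe region is therefore close to the union of the strips $\rho\le8\lambda$ and $\Gamma\le4\lambda$.

**Boundary cases.** The boundary is exact in terms of $(\lambda,\gamma,\rho,\Gamma)$. Further information, such as strong convexity beyond $\lambda$, may enlarge it. Theorem 3 keeps the damping fixed, and its upper bound needs fixed columns and quadratic losses. The lower bounds do not cover protocols that expose individual messages or precondition a global gradient.

## 7 CONCLUSION

For clients with a common minimizer, the worst-case local convergence of averaged Nyström–Newton directions is decided by the curve (4). Damping by a quarter of the Nyström error removes every restriction on Hessian heterogeneity. On quadratics with fixed columns, further damping narrows the spectrum and improves the attainable exponent, and the best rate is reached with a damping larger than the error by a squared logarithm.

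## A AUXILIARY LEMMAS

### A.1 Realization by Columns

**Lemma A.1.** *Let $X,Y\succeq0$ have ranges that meet only in $0$. Let $U$ have orthonormal columns, and suppose its rows indexed by $S$ span $\ker Y$. Then the Nyström approximation of $U(X+Y)U^\top$ from the columns $S$ is $UXU^\top$.*

*Proof.* Put $z=U^\top x$. By (1), the residual form at $x$ is
$$z^\top Yz+\min_{s\in\ker Y}(z-s)^\top X(z-s).$$
The range condition says that $\ker X+\ker Y$ is the whole space, so the minimum is zero. ∎

### A.2 A One-Client Inequality

Dividing all objectives, approximations and parameters by $\gamma$ leaves (2) unchanged. **In this subsection and in Appendices B and C we take $\gamma=1$.** For $k>1$, define
$$\theta=2+\frac{3}{2(k^2-1)},\qquad h=\frac{\rho}{4k}-k.$$
Substitution gives
$$2k^2(\theta-2)=2\theta-1,\qquad(\theta-1)^2-k^2(\theta-2)^2=\frac\theta2.\tag{6}$$
The expression maximized in (4) equals $2\theta^3(\lambda-h^2)$. When it is positive, call its square root $\Gamma_k$.

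**Lemma A.2.** *Suppose $h^2<\lambda$, and put $c=\theta^2+\theta(\theta-2)(\lambda+2hk)$. Then $c>0$. If $\hat H\succeq0$, $0\preceq R\preceq\rho I$, $P=\hat H+I$ and $Py=(\hat H+R+\lambda I)x$, then*
$$y^\top Py+c\,x^\top y\ \ge\ \frac\theta2\|y\|^2+\theta^2(\lambda-h^2)\|x\|^2\ \ge\ \Gamma_k\|x\|\|y\|.\tag{7}$$

*Proof.* We have $\lambda+2hk>h^2+2hk\ge-k^2$. Hence $c/\theta>\theta-k^2(\theta-2)=1/2$.

Put $z=y-x$ and $v=2y-\theta z=\theta x-(\theta-2)y$. The equation for $y$ reads $\hat Hz=Rx+\lambda x-y$. Expanding $(y-\theta z)^\top\hat H(y-\theta z)\ge0$ gives
$$y^\top\hat Hy\ge\theta v^\top\hat Hz=\theta v^\top Rx+\theta v^\top(\lambda x-y).$$

For any vectors $a,b$, polarization gives
$$a^\top Rb\ge-\tfrac14(a-b)^\top R(a-b)\ge-\tfrac\rho4\|a-b\|^2.$$
With $a=kv$ and $b=\frac{\rho\theta}{4k}x$, this becomes
$$\theta v^\top Rx\ge-\|\theta hx+k(\theta-2)y\|^2.$$
The remaining term is
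$$\theta v^\top(\lambda x-y)=\theta^2\lambda\|x\|^2+\theta(\theta-2)\|y\|^2-\big(\theta^2+\lambda\theta(\theta-2)\big)x^\top y.$$

Add $\|y\|^2$ and collect terms. The coefficient of $x^\top y$ is $-c$, that of $\|x\|^2$ is $\theta^2(\lambda-h^2)$, and that of $\|y\|^2$ is $\theta/2$ by (6). The second inequality in (7) is the AM–GM inequality. ∎

### A.3 Facts from Potential Theory

Let $E\subset\mathbb C$ be compact and connected, with more than one point and with connected complement. Its Green function is $g_E=\log|\Phi|$, where $\Phi$ maps the complement conformally onto the exterior of the unit disc and fixes $\infty$. It is harmonic off $E$, extends continuously by zero on $E$, and decreases when $E$ grows. We use two published results.

**Bernstein–Walsh inequality** (Ransford, 1995). If $\deg p\le T$, then $|p(z)|\le e^{Tg_E(z)}\max_E|p|$.

**Faber polynomials.** Let $E$ be convex, and let $\Phi_T$ be its Faber polynomial of degree $T$. Then $|\Phi_T-\Phi^T|\le1$ off $E$ (Kővari & Pommerenke, 1967). Also, $\|\Phi_T(A)\|\le2$ for every matrix $A$ whose numerical range lies in $E$ (Beckermann, 2005).

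Consequently, for convex $E$ and $z_0\notin E$, there is one polynomial $p$ of degree at most $T$ such that, for all these matrices,
$$p(z_0)=1,\qquad\|p(A)\|\le3e^{-Tg_E(z_0)}.\tag{8}$$
Indeed, take $p=\Phi_T/\Phi_T(z_0)$ if $e^{Tg_E(z_0)}\ge3$, and $p=1$ otherwise.

## B PROOF OF THEOREM 1

First choose $k$ with $\Gamma_k>\Gamma$. For $\rho>\rho_\star$, this is possible by (4). For $\rho\le\rho_\star$, replace $\rho$ by $\rho_\star$, which only weakens Assumption 2. Then $h=\sqrt\lambda$ and $dh/dk<0$ at $k=1$. As $k\downarrow1$, the quantity $\lambda-h^2$ has order $k-1$ and $\theta^3$ has order $(k-1)^{-3}$. Thus $\Gamma_k\to\infty$.

Take $c$ from Lemma A.2. Put $r=(\Gamma_k-\Gamma)/2$, $\Gamma'=\Gamma+r$ and $G=\nabla^2F(w^*)+cI$. Fix a client, and write
$$x=w^t-w^*,\quad A=\nabla^2F_j(w^t),\quad P=\hat H_j+I,\quad y=P^{-1}Ax,\quad Q=y^\top Py+c\,x^\top y.$$
Since $M\|x\|\le r$, we have $\|A-\nabla^2F(w^*)\|\le\Gamma'$. Also $x^\top Ay=y^\top Py$. By (7),
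$$x^\top Gy\ge Q-\Gamma'\|x\|\|y\|\ge(1-\Gamma'/\Gamma_k)\,Q.\tag{9}$$

Next we show that $Q$ controls $\|x\|_*^2+\|y\|_*^2$. All constants below depend only on the four parameters. By (7), $\|x\|^2$ and $\|y\|^2$ are $O(Q)$. Hence so is $y^\top Py=Q-c\,x^\top y$. From $P\preceq A+I$ and
$$x^\top Ax=x^\top Py\le\tfrac12x^\top Px+\tfrac12y^\top Py,$$
we get $x^\top Ax\le\|x\|^2+y^\top Py=O(Q)$. Finally,
$$G\preceq A+(\Gamma'+c)I\preceq C^2P,\qquad C^2=1+\rho+\lambda+\Gamma'+c.$$
Thus $\|x\|_*^2+\|y\|_*^2=O(Q)$.

By (9), there is therefore a constant $\sigma\in(0,\frac12]$ with $x^\top Gy\ge\sigma(\|x\|_*^2+\|y\|_*^2)$. For $\eta\le2\sigma$,
$$\|x-\eta y\|_*^2\le(1-2\eta\sigma)\|x\|_*^2\le(1-\eta\sigma)^2\|x\|_*^2.$$

Taylor's theorem gives $\nabla F_j(w^t)=Ax+b_j$ with $\|b_j\|\le\|\nabla F_j(w^*)\|+\frac M2\|x\|^2$. Since $G\preceq C^2P$ and $P\succeq I$, we have $\|P^{-1}b_j\|_*\le C\|b_j\|$. The new error is the weighted average over clients of $x-\eta y-\eta P^{-1}b_j$. The triangle inequality gives (5). ∎

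## C PROOF OF THEOREM 2

### C.1 An Extremal Pair in the Plane

Since $\rho>\rho_\star$, the quantity $\lambda-h^2$ is negative near $k=1$ and for large $k$. It is positive at $k=\sqrt\rho/2>1$. The maximum in (4) is therefore attained at an interior point $k$ with $h^2<\lambda$. We have
$$\frac{d\theta}{dk}=-\frac43k(\theta-2)^2,\qquad\frac{dh}{dk}=-\frac{2k+h}{k}.$$
Put $\xi=\sqrt{2\theta(\lambda-h^2)}$. Stationarity of $\theta^3(\lambda-h^2)$ is equivalent to
$$\theta^2h(2k+h)=k^2(\theta-2)^2\xi^2.\tag{10}$$
Because $2k+h=k+\rho/(4k)>0$, this implies $h>0$. By (6) and (10),
$$\lambda+2kh=(\lambda-h^2)+h(2k+h)=(\theta-1)^2\xi^2/\theta^2.\tag{11}$$

Define
$$a=\big((\theta-1)\xi/\theta,\ 1\big),\qquad n=\big(\theta h,\ k(\theta-2)\xi\big),\qquad n'=\big(\theta(2k+h),\ -k(\theta-2)\xi\big),$$
$$\hat H=(\theta-1)aa^\top,\qquad R=\rho\,nn^\top/\|n\|^2,\qquad P=\hat H+I,\qquad A=\hat H+R+\lambda I.$$
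Equation (10) says that $n\perp n'$. Since $n+n'=\frac{\theta\rho}{2k}e_1$,
$$Re_1=\frac{2k}{\theta}n=\Big(2kh,\ \frac{2\theta-1}{\theta}\xi\Big).$$
For $z=\xi e_2-e_1$ we have $a^\top z=\xi/\theta$. By (11), $\hat Hz=Re_1+\lambda e_1-\xi e_2$. Therefore
$$P^{-1}Ae_1=\xi e_2,\qquad A_{21}=\xi P_{22}=\xi\theta=\Gamma_\star.\tag{12}$$
We also record two signs:
$$a^\top n'=\xi\big[(2k+h)(\theta-1)-k(\theta-2)\big]>0,\qquad n'^\top Ae_1=(\theta-1)(a^\top n')a_1+\lambda n'_1>0.\tag{13}$$
The first shows that the ranges of $\hat H$ and $R$ are distinct lines.

Let $\Sigma=\operatorname{diag}(1,-1)$. Give client 1 the pair $(\hat H_1,R_1)=(\hat H,R)$, and client 2 its conjugate by $\Sigma$, with equal weights. Averaging a matrix with its conjugate by $\Sigma$ deletes the off-diagonal entries. So the heterogeneity is $|A_{21}|=\Gamma_\star$, and the averaged operator $J_0$ is diagonal with first entry $0$.

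### C.2 Proof of Part (a)

Let $o_j$ be a unit vector spanning $\ker R_j$, and let $o_j^\perp$ be a unit vector orthogonal to it. The matrix
$$U_0=\tfrac1{\sqrt2}\,[\,o_1,\ o_2,\ o_1^\perp,\ o_2^\perp\,]^\top\in\mathbb R^{4\times2}$$
has orthonormal columns. Client $j$ has loss Hessian $U_0(\hat H_j+R_j)U_0^\top$ and reads column $j$. By Lemma A.1, its approximation is $U_0\hat H_jU_0^\top$. The Nyström error is $\rho$, the heterogeneity is $\Gamma_\star$, and $JU_0e_1=0$.

The two placements $w^*=w^0\pm U_0e_1$ give the same function $\Delta$. Every output is at distance at least $1$ from one of them. Hence, for one placement, this happens with probability at least $1/2$. ∎

### C.3 Proof of Part (b)

**A negative eigenvalue.** Replace $\hat H$ by $s\hat H$. The first entry of $J_0$ becomes
$$1+e_1^\top(s\hat H+I)^{-1}(R+\lambda I-I)e_1.$$
Since $(R+\lambda I-I)e_1=Pz$, its derivative at $s=1$ is
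$$-e_1^\top P^{-1}\hat Hz=-\frac{(\theta-1)\,a_1\,a^\top z}{1+(\theta-1)\|a\|^2}<0.$$
So we may enlarge $\hat H$ slightly, and then shrink $R$ slightly, to obtain a pair with error $\rho_0<\rho$, heterogeneity $\Gamma_0<\Gamma$, and $J_0=\operatorname{diag}(-\mu,\mu_2)$ with $\mu>0$. We keep the same names for the perturbed matrices. The signs in (13) are preserved, and $n'^\top(\hat H+R)e_1>0$ as well.

The trace of $P^{-1}A$ is positive, so $\mu_2>0$. Since $\rho>4$, we also have $\mu_2\le\|P^{-1}A\|\le1+\|R+\lambda I-I\|\le\rho+\lambda$.

**The instance.** Form $U\in\mathbb R^{4N\times2}$ by repeating each row of $U_0$ exactly $N$ times and dividing by $\sqrt N$. Let $\Pi_j$ be the coordinate projector onto the $j$-th group of rows. For a small $\tau\in(0,1]$, set
$$f_j(w)=\tfrac12w^\top H_j'w,\qquad H_j'=U(\hat H_j+R_j)U^\top+\tau(I-\Pi_j),\qquad u=Ue_1.$$
The term in $\tau$ makes columns outside group $j$ nearly useless to client $j$. Define
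$$\Lambda=\|A\|+1,\qquad\chi=|o_1^\top\hat He_1|/\sqrt2>0,\qquad\beta=\chi/(4\Lambda)\le1.$$
Choose $\tau\le\min\{\rho-\rho_0,\ \Gamma-\Gamma_0,\ \chi/4,\ \mu\beta/(20\Lambda)\}$, and require $N\ge d\rho^2/\tau^2$. Assumptions 1 and 3 hold.

**Good rounds.** Call a round good if each client $j$ samples some column from group $j$. By (1), the sampled columns can be eliminated in any order.

A column from group $j$ yields exactly $U\hat H_jU^\top$. It leaves the residual $R'=UR_jU^\top+\tau(I-\Pi_j)$, which has norm at most $\rho$ and vanishes on group $j$. The set $S'$ of sampled columns outside that group adds a term of norm
$$\|R'_{:,S'}(R'_{S',S'})^{-1}R'_{S',:}\|\le\big(\tau+\rho\sqrt{d/N}\big)^2/\tau\le4\tau.$$
Thus Assumption 2 holds in a good round. By the resolvent identity, the averaged operator in that round is within $5\Lambda\tau\le\mu\beta/4$ of
$$J_\infty=UJ_0U^\top+\lambda(I-UU^\top).$$
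This symmetric matrix has eigenvalue $-\mu$ on $u$. Its other eigenvalues lie in $[0,\rho+\lambda]$.

**An invariant cone.** Write $w^t=\alpha_tu+v_t$ with $v_t\perp u$, and suppose $\|v_t\|\le\beta\alpha_t$. Then $\|w^t\|\le2\alpha_t$. The step-size bound makes $I-\eta_tJ_\infty$ nonexpansive on $u^\perp$. In a good round, therefore,
$$\alpha_{t+1}\ge(1+\eta_t\mu/2)\alpha_t,\qquad\|v_{t+1}\|\le\|v_t\|+\eta_t\mu\beta\alpha_t/2\le\beta\alpha_{t+1}.$$

**Probability of a good round.** Let $g$ be either $\nabla F_j(w^t)$ or $\nabla f_j(w^t)$. The two terms of $n'^\top Ae_1$ in (13) have the same sign. So in both cases, inside the cone,
$$\|\Pi_jg\|\ge(\chi-\tau-\Lambda\beta)\alpha_t\ge\chi\alpha_t/2,\qquad\|g\|\le2\Lambda\alpha_t.$$
Group $j$ thus carries at least a fraction $\beta^2$ of the sampling weight. All $d$ draws miss it with probability at most $e^{-\beta^2d}$, with or without replacement.

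The initial point is in the cone. A union bound over the first bad round and the two clients proves the claim with $c=\min\{\mu/2,\beta^2,\tau^2/\rho^2\}$. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 4

Put $\epsilon=\lambda/\delta\le1$ and $s=\rho/\delta=4\sin^2\phi$. Call a pair of Hermitian matrices *admissible* if $X\succeq0$ and $0\preceq Y\preceq sI$, and write
$$\mathcal N(X,Y)=(X+I)^{-1}(X+Y).$$
Multiplying by $\hat H+\gamma I$ verifies the identity
$$(\hat H+\gamma I)^{-1}(\hat H+R+\lambda I)=\frac\delta\gamma\big(\epsilon I+\mathcal N(\hat H/\gamma,\,R/\delta)\big).\tag{14}$$
Let $\mathcal S=\{z:|\arg z|\le\phi\}\cup\{0\}$.

### D.1 The Upper Bound

**Lemma D.1.** *For an admissible pair, the numerical range of $\mathcal N(X,Y)$ lies in $E=\mathcal S\cap\{|z|\le4\}$.*

*Proof.* The matrix equals $I+(X+I)^{-1}(Y-I)$, so its norm is at most $4$. Let $x$ be a complex unit vector and $y=\mathcal N(X,Y)x$. Then $X(y-x)=Yx-y$, so $q=(y-x)^*(Yx-y)$ is real and nonnegative. Expanding,
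$$x^*y=q+b-y^*Yx,\qquad b=\|y\|^2+x^*Yx.$$
Moreover, $|y^*Yx|\le\|y\|\sqrt{s\,x^*Yx}\le b\sin\phi$. The disc with center $b$ and radius $b\sin\phi$ lies in the convex cone $\mathcal S$, and so does $q$. ∎

By (14) and convexity, $J=\frac\delta\gamma(\epsilon I+\bar N)$, where the numerical range of $\bar N$ lies in $E$.

On the domain $\{|z|<8\}\setminus\mathcal S$, the function $\operatorname{Re}(-z)^\nu$ is harmonic, is at most $8$, and vanishes on the two boundary rays. On $|z|=8$ we have $g_E\ge\log2$, by comparison with the disc of radius $4$. The maximum principle gives
$$g_E(-\epsilon)\ge\frac{\log2}{8}\epsilon^\nu\ge\frac{\epsilon^\nu}{12}.$$
Apply (8) at $z_0=-\epsilon$ and change variables. This gives a polynomial $p$ of degree at most $T$, independent of the instance, with $p(0)=1$ and $\|p(J)\|\le3e^{-T\epsilon^\nu/12}$. Since $J$ is real, we may replace the coefficients by their real parts.

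The first query returns $J(w^0-w^*)$. Each later query applies $J$ to a chosen vector $v$, through $\Delta(w^0+v)-\Delta(w^0)$. After $T$ queries, the server can form
$$\hat w=w^0+(p(J)-I)(w^0-w^*).$$
Its error is $p(J)(w^0-w^*)$, which proves part (a). ∎

### D.2 Attainable Eigenvalues

Let $\ell=\frac14\sin^2\phi\cos^2\phi$. The lens with vertices $0$ and $\ell$ and half-angle $\phi$ is
$$\mathcal L=\Big\{ae^{i\psi}:\ |\psi|\le\phi,\ \ 0\le a\le\ell\,\frac{\sin(\phi-|\psi|)}{\sin\phi}\Big\}.$$
Put $E_1=\mathcal L\cup[0,\frac12]$.

**Lemma D.2.** *For each $\mu\in E_1$, there is an admissible pair on $\mathbb C^2$, with ranges meeting only in $0$, such that $\mathcal N(X,Y)_{11}=\mu$.*

*Proof.* For real $\mu$, take $Y=0$ and $X=\operatorname{diag}(\mu/(1-\mu),0)$. Otherwise write $\mu=ae^{i\psi}$ and set
$$b=\frac{a}{2\cos\phi}<s,\qquad Z=\mu-2b-a^2+\bar\mu b.$$
The definition of the lens gives
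$$\cos\psi-\cos\phi\ge\tfrac12\sin\phi\,\sin(\phi-|\psi|)\ge\frac{2a}{\cos^2\phi}.$$
Hence
$$|\mu-2b|^2=4b^2\big[\sin^2\phi-2\cos\phi\,(\cos\psi-\cos\phi)\big]\le4b^2(\sin^2\phi-8b).$$
It follows that $|\mu-2b|\le b\sqrt s-8b^2/\sin\phi$. Since $a^2+ab\le6b^2$,
$$|Z|\le b\sqrt s-\frac{2b^2}{\sin\phi}<b\sqrt s-\frac{b^2}{\sqrt s}\le b\sqrt{s-b}.$$

For small $q>0$, define
$$y=(\mu,\ \sqrt b),\qquad r=\big(b,\ (q-Z)/\sqrt b\big).$$
Then $\|r\|^2\le sb$ and $(y-e_1)^*(r-y)=q$. The vectors $r$ and $y$ are dependent for at most one value of $q$, which we avoid. Set
$$Y=rr^*/b,\qquad X=(r-y)(r-y)^*/q.$$
This pair is admissible, and its ranges are distinct lines. We have $Ye_1=r$ and $X(y-e_1)=r-y$. Therefore $\mathcal N(X,Y)e_1=y$. ∎

**Lemma D.3.** *For all $x>0$, $g_{E_1}(-x)\le Cx^\nu/\cos\phi$, where $C$ is absolute.*

*Proof.* Comparison with the segment $[0,\frac12]$ gives
$$g_{E_1}(z)\le2\operatorname{arcsinh}\sqrt{2|z|}\le3\sqrt{|z|}.$$
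For $x\ge\ell$, this yields $g_{E_1}(-x)\le3\ell^{1/2-\nu}x^\nu$.

Now let $x<\ell$. The map $z\mapsto(z/(z-\ell))^\nu$ sends the exterior of $\mathcal L$ conformally onto the right half-plane, and sends $\infty$ to $1$. With $v=(x/(x+\ell))^\nu\le2^{-1/2}$, we get
$$g_{\mathcal L}(-x)=\log\frac{1+v}{1-v}\le4(x/\ell)^\nu.$$
On $|z|=2\ell$ we have $g_{\mathcal L}\ge\log2$ and $g_{E_1}\le3\sqrt{2\ell}$. The maximum principle on $\{|z|<2\ell\}\setminus E_1$ gives $g_{E_1}\le7\sqrt\ell\,g_{\mathcal L}$ there. In both cases, then,
$$g_{E_1}(-x)\le28\,\ell^{1/2-\nu}x^\nu.$$

Finally, $2\nu-1\le2\phi/\pi\le\sin\phi$. Therefore
$$\ell^{1/2-\nu}\le\frac{2(\sin\phi)^{-\sin\phi}}{\cos\phi}\le\frac3{\cos\phi}.\qquad∎$$

### D.3 The Lower Bound

Translate so that $w^0=0$, and put $g=g_{E_1}(-2\epsilon)$.

**A hard spectrum.** Let $\mathcal P$ be the set of polynomials of degree at most $T$ with $p(-2\epsilon)=1$. By the Bernstein–Walsh inequality, $\max_{E_1}|p|^2\ge e^{-2Tg}$ for every $p\in\mathcal P$.

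The integral $\int|p|^2d\omega$ is convex in $p$ and linear in $\omega$, and the probability measures on $E_1$ form a weakly compact convex set. By the minimax theorem, one measure $\omega$ satisfies $\int|p|^2d\omega\ge e^{-2Tg}$ for all $p\in\mathcal P$. Only finitely many moments matter. By Carathéodory's theorem, we may take $\omega$ to have finitely many atoms $\mu_i$, with masses $\omega_i$.

Let $(X_1,Y_1)$ be the direct sum of the pairs that Lemma D.2 gives for these atoms. Obtain $(X_2,Y_2)$ by conjugating each block by $\operatorname{diag}(1,-1)$. Then $\bar N=\frac12\sum_j\mathcal N(X_j,Y_j)$ is diagonal. The unit vector $u_0=\bigoplus_i\sqrt{\omega_i}\,e_1$ satisfies
$$\|p(\bar N)u_0\|\ge e^{-Tg}\qquad\text{for all }p\in\mathcal P.\tag{15}$$

Regard the complex space as $\mathbb R^n$, so that Hermitian matrices become symmetric. Put $m=20n(T+1)$. Let all these matrices act by left multiplication on $\mathbb R^{n\times m}\cong\mathbb R^{nm}$, and put $u=u_0e_1^\top$.

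**Four clients.** Let $Q$ be a Haar orthogonal matrix on $\mathbb R^{nm}$. Let $O_j$ be a fixed orthogonal matrix whose leading columns span $\ker Y_j$. For $j\in\{1,2\}$ and each sign, define
$$U_{j,\pm}=\frac1{\sqrt2}\begin{pmatrix}Q\\ \pm O_j^\top\end{pmatrix},\qquad H_{j,\pm}=U_{j,\pm}(\gamma X_j+\delta Y_j)U_{j,\pm}^\top.$$
The clients have equal weights and common minimizer $w^*=(Qu,0)$. Each reads the columns in the second block that correspond to the leading columns of $O_j$. By Lemma A.1, its approximation is $\gamma U_{j,\pm}X_jU_{j,\pm}^\top$, with error at most $\delta s=\rho$.

Averaging over signs cancels the off-diagonal blocks. By (14),
$$J=\frac{\delta}{2\gamma}\operatorname{diag}\big(QWQ^\top,\ W'\big),\qquad W=\bar N+2\epsilon I,$$
where $W'$ does not depend on $Q$. The second block therefore carries no information. A query with first block $w_t$ reveals only $QW(Q^\top w_t-u)$.

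**Reduction to polynomials.** Fix the server's random seed. In each round, disclose first $Q^\top w_t$ and then $QW(Q^\top w_t-u)$. At the end, also disclose $Q^\top w_{T+1}$, where $w_{T+1}$ is the first block of the output.

Each disclosure evaluates $Q$ or $Q^\top$ at a vector determined by earlier disclosures. Conditionally on the past, $Q$ is therefore known on a subspace $\mathcal V$ and is a uniformly random isometry from $\mathcal V^\perp$ to $(Q\mathcal V)^\perp$. The component of $Q^\top w_t$ in $\mathcal V^\perp$, if nonzero, has a uniform direction. We may generate that direction by projecting a fresh standard Gaussian matrix $G_t\in\mathbb R^{n\times m}$ onto $\mathcal V^\perp$. Thus
$$Q^\top w_t\in\mathcal V+\operatorname{span}(G_t),$$
with $G_1,\dots,G_{T+1}$ independent.

Let $\mathcal R\subset\mathbb R^m$ be the span of the rows of all the $G_t$. Let $\mathcal G$ be the space of matrices whose rows lie in $\mathcal R$; it is invariant under $W$. By induction, after round $t$,
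$$\mathcal V\subseteq\operatorname{span}\{Wu,\dots,W^tu\}+\mathcal G.$$
Consequently, $u-Q^\top w_{T+1}\in p(\bar N)u_0e_1^\top+\mathcal G$ for some real $p\in\mathcal P$. Multiply on the right by the projector $\Pi$ onto $\mathcal R^\perp$. By (15),
$$\|\hat w-w^*\|\ge e^{-Tg}\,\|\Pi e_1\|.$$

The subspace $\mathcal R$ is uniformly distributed and has dimension $m/20$. By Markov's inequality, $\|\Pi e_1\|^2\ge1/2$ with probability at least $0.9$. Averaging over seeds, some fixed $Q$ makes the error at least $\frac12e^{-Tg}$ with probability at least $0.9$. Since $\|w^*\|=1$, Lemma D.3 completes part (b). ∎

### D.4 Proof of Corollary 4

For $\delta=\rho$, we have $\phi=\pi/6$ and $\nu=3/5$, so the first claim follows from Theorem 3.

For $\delta=\rho\log^2\kappa$, we have $\nu-\frac12\le\frac12\sin\phi=1/(4\log\kappa)$. Hence $(\delta/\lambda)^\nu=O(\sqrt\kappa\log\kappa)$, which gives the upper bound. For the lower bound there are three cases.

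1. If $\delta<\rho/16$, then $\gamma<\rho/8$, so $\rho>8\gamma\ge\rho_\star$. By Theorem 2(a), no number of rounds suffices.

2. If $\rho/16\le\delta<\rho/2$, apply Theorem 3(b) to the subclass with Nyström error at most $2\delta$. There $\phi=\pi/4$, so $\Omega(\kappa^{2/3}\log\frac1\varepsilon)$ rounds are needed.

3. If $\delta\ge\rho/2$, then $\cos\phi\ge2^{-1/2}$, $\sqrt{\delta/\rho}\ge1/(2\phi)$ and $\nu-\frac12\ge\phi/(2\pi)$. Using $e^x\ge x$,
$$(\delta/\lambda)^\nu=\Omega\Big(\sqrt\kappa\ \phi^{-1}e^{\phi\log\kappa/(2\pi)}\Big)=\Omega(\sqrt\kappa\log\kappa).$$
Theorem 3(b) gives the claimed bound. ∎
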